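# LINEAR COMPLEMENTARITY PROBLEMS, PROJECTED DYNAMICAL SYSTEMS AND STABILITY. UNDECIDABILITY IN A FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, in a certain fixed (large) dimension, no algorithm decides whether a solution of a linear complementarity problem with integer data is stable for the associated projected dynamical system. This holds for Lyapunov, asymptotic and exponential stability, even when the solution is unique. Global attraction is undecidable even for a unique solution which is a strict stationary point and a monotone attractor. For a pseudo-monotone linear mapping, in contrast, one linear program decides the exponential stability of the origin.

**AMS Subject Classification:** 90C33, 34D20, 34A60, 03D35.

## 1. INTRODUCTION

Equilibria under sign constraints, such as those of a market or of a mechanical system with contacts, are modelled by *complementarity problems*. An existence theorem does not say whether the system returns to its equilibrium after a disturbance. The *projected dynamical systems* of Dupuis and Nagurney [3], [14] give this question a precise meaning.

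Isac and Cojocaru [9] studied both existence and stability. They obtained solutions by the method of exceptional families of elements, and they showed that for a pseudo-monotone mapping every solution is a *monotone attractor*. This leaves the problem of recognizing a stable equilibrium when no monotonicity is available.

The simplest case is that of an affine mapping $f(x)=Mx+q$ on the cone $R^n_+$. Without the cone, the Routh-Hurwitz criterion decides asymptotic stability. With the cone, local stability at a strictly complementary solution reduces to a linear equation on a face [14]. For general solutions there are sufficient conditions [2], [5], converse Lyapunov theorems, and numerical hierarchies which search for a Lyapunov function [17].

We show that no effective general criterion exists. There is a dimension $n$ in which the following two statements hold for integer data.

- For $q=0$, no algorithm separates the matrices $M$ for which all trajectories decay exponentially from those for which some trajectory grows exponentially (Theorem 12). For all the matrices used, $0$ is the only solution and there is no exceptional family of elements.
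- For $q>0$, the origin is a strict stationary point and a monotone attractor. No algorithm decides whether it attracts all trajectories, even when it is the only solution (Theorem 14).

Undecidability of stability is known for other classes of systems. Blondel, Bournez, Koiran and Tsitsiklis [1] proved it for saturated linear systems in discrete time, with the dimension as part of the input. Gamarnik and Katz [4] proved it for the Skorokhod problem with oblique reflection and a prescribed initial state. Recent results concern polynomial vector fields [10], model predictive control [11] and linear systems under arbitrary switching [19]. In our setting there is a single affine vector field, and the only nonlinear effect is that a coordinate stops when it reaches zero. The main difficulty is to carry out exact computations with these means, while controlling every initial state.

From [1] we take the idea of starting from Hooper's theorem [7]. The coding of stacks by real numbers comes from [13], [15], and our representation of numbers by time delays resembles Maass's construction for spiking neurons [12].

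Section 3 treats the pseudo-monotone case. Sections 4 and 5 contain the simulation, and Section 6 contains the main theorems. We end with comments and open problems.

## 2. PRELIMINARIES

Inequalities between vectors and the positive part $v_+$ are understood coordinatewise, and $\mathbf 1=(1,\dots,1)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell^1$ norm. The linear complementarity problem is

$$LCP(M,q):\quad\text{find } x\ge 0 \text{ such that } Mx+q\ge0 \text{ and } \langle x,Mx+q\rangle=0 .$$

Let $g$ be a continuous real function of time. We write
$$\dot x\doteq g$$
if $x\ge0$ is locally absolutely continuous and, almost everywhere, $\dot x=g$ where $x>0$ and $\dot x=g_+$ where $x=0$. We call $g$ the *input* of $x$. Almost everywhere we have $\dot x\ge g$, and $\dot x=0$ on the set $\{x=0\}$. Differential inequalities below are meant almost everywhere.

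The solution is given by Skorokhod's formula [16]:

$$x(t)=\max\Big\{x(t_0)+\int_{t_0}^t g,\ \max_{t_0\le s\le t}\int_s^t g\Big\}.\tag{1}$$

We will often use the following consequence of (1).

**(F)** *If $\int_{t_0}^t g\to-\infty$, then for large $t$ every solution coincides with the solution which vanishes at $t_0$.*

The projected dynamical system $\dot x=\Pi_{R^n_+}(x,-Mx-q)$ is the system

$$PDS(M,q):\quad \dot x_i\doteq-(Mx+q)_i,\qquad i=1,\dots,n .$$

Each point of $R^n_+$ is the initial point of a unique trajectory on $[0,\infty[$, which depends continuously on that point. The stationary points are the solutions of $LCP(M,q)$; see [3], [14]. Along a trajectory,

$$\frac{d}{dt}\,\frac12\|x\|^2=-\langle x,Mx+q\rangle .\tag{2}$$

If $x(t)$ is a trajectory of $PDS(M,0)$, so is each of its positive multiples, and $e^{\mu t}x(t)$ is a trajectory of $PDS(M-\mu I,0)$.

**DEFINITION 1.** [9] *A solution $x^*$ of $LCP(M,q)$ is a monotone attractor if $\|x(t)-x^*\|$ is non-increasing for all trajectories starting near $x^*$. It is a strict stationary point if $\langle y-x^*,Mx^*+q\rangle>0$ for all $y\in R^n_+\setminus\{x^*\}$.*

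If $q>0$, the origin has both properties, by (2).

**PROPOSITION 1.** *If $e^tx(t)\to0$ for every trajectory of $PDS(M,0)$, then there is a constant $C$ such that $\|x(t)\|\le Ce^{-t}\|x(0)\|$ for every trajectory.*

*Proof.* All trajectories of $PDS(M-I,0)$ tend to $0$. By compactness of the unit sphere, continuity and homogeneity, there is $T$ such that each of them has at most half of its initial norm at some time in $[1,T]$. We repeat the argument from that time on. Between two successive times so obtained, (2) shows that the norm grows at most by the factor $C=e^{T\|M-I\|}$. $\square$

An *exceptional family of elements* for $f:R^n\to R^n$ is a family $\{x_r\}_{r>0}\subset R^n_+$ with $\|x_r\|\to\infty$ as $r\to\infty$, such that, for some $\mu_r>0$, the vector $f(x_r)+\mu_rx_r$ is non-negative and orthogonal to $x_r$.

**THEOREM 2.** [ISAC-BULAVSKI-KALASHNIKOV] *If $f$ is continuous and has no exceptional family of elements, then the complementarity problem defined by $f$ and $R^n_+$ has a solution.*

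*Proof.* See [8]. $\square$

**COROLLARY 3.** *Suppose that $0$ is the only solution of $LCP(M+\mu I,0)$ for every $\mu\ge0$. Then, for every $q$, the mapping $Mx+q$ has no exceptional family of elements and $LCP(M,q)$ is solvable.*

*Proof.* In an exceptional family we would have $\mu_r\le\|M\|+\|q\|/\|x_r\|$. A limit point of $(\mu_r,x_r/\|x_r\|)$ would give a non-zero solution of some $LCP(M+\mu I,0)$ with $\mu\ge0$. $\square$

## 3. STABILITY FOR PSEUDO-MONOTONE LINEAR MAPPINGS

A mapping $f$ is *pseudo-monotone* on $R^n_+$ if $\langle y-x,f(x)\rangle\ge0$ implies $\langle y-x,f(y)\rangle\ge0$, for all $x,y\in R^n_+$. By contraposition, the same implication then holds with strict inequalities. For the static theory of affine pseudo-monotone mappings, see [6]. We give the following elementary criterion for comparison with Section 6.

**THEOREM 4.** *If $x\mapsto Mx$ is pseudo-monotone on $R^n_+$, the following are equivalent:*

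1. *the origin is exponentially stable for $PDS(M,0)$;*
2. *the origin is the only solution of $LCP(M,0)$;*
3. *there exists $y\ge0$ with $My\ge\mathbf 1$.*

*Proof.* Clearly 1 implies 2. Comparing $x$ with $0$ in the definition of pseudo-monotonicity gives $\langle x,Mx\rangle\ge0$ on $R^n_+$. Hence $LCP(M+\mu I,0)$ has no non-zero solution for $\mu>0$. If 2 holds, Corollary 3 with $q=-\mathbf 1$ gives 3.

Assume 3, and let $x\ge0$ be a unit vector with $\langle x,Mx\rangle=0$. For large $\lambda$ we have $\langle\lambda x-y,My\rangle>0$. Thus $\langle\lambda x-y,Mx\rangle>0$, that is, $\langle y,Mx\rangle<0$. By compactness there are $\varepsilon,\delta>0$, with $\varepsilon\|y\|<1$, such that
$$\langle x,Mx\rangle-\varepsilon\langle y,Mx\rangle\ge\delta$$
for all unit vectors $x\ge0$. The function $V(x)=\|x\|-\varepsilon\langle y,x\rangle$ is comparable with $\|x\|$. From (2) and $\dot x\ge-Mx$ we obtain $\dot V\le-\delta\|x\|$, which gives 1. $\square$

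**REMARK.** If $Mx+q$ is pseudo-monotone and $q>0$, then $\langle x,Mx+q\rangle>0$ on $R^n_+\setminus\{0\}$. By (2), all trajectories tend to $0$.

## 4. TURING MACHINES AND PIECEWISE AFFINE ITERATIONS

A configuration of a deterministic Turing machine consists of a state and an arbitrary two-sided infinite tape with a marked cell. The machine is *immortal* if it runs forever from some configuration, and *mortal* otherwise.

**THEOREM 5.** [HOOPER] *No algorithm decides whether a given Turing machine is immortal.*

*Proof.* See [7]. $\square$

We now convert a machine into an iteration whose size does not depend on the machine. The table of the machine will be stored in one rational coefficient.

**DEFINITION 2.** *A box is a product of compact, possibly degenerate, intervals with rational endpoints. A box system is a mapping $F$, defined on a finite union of pairwise disjoint boxes $B_j\subset R^d$, which agrees on each $B_j$ with a rational affine mapping $F_j:R^d\to R^d$. It is immortal if some orbit remains in $\bigcup B_j$ forever.*

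**PROPOSITION 6.** *From a Turing machine one can compute a box system with $144$ boxes in $R^6$, which is immortal if and only if the machine is immortal.*

*Proof.* We first replace the machine by a program with states $1,\dots,N$ and two infinite binary stacks. Each state either halts, or pushes a given bit on a given stack and passes to a given state, or pops a given stack and passes to a state determined by the bit removed.

To do this, code the tape symbols by binary blocks of equal length, so that every block denotes some symbol, and keep the two halves of the tape on the two stacks. For each state of the machine, one step is executed by a finite tree of stack operations, whose leaves halt or lead to the roots of these trees. Every infinite run of the program reaches a root, and from then on it simulates the machine. So the program has an infinite run if and only if the machine is immortal.

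The box system has the coordinates $(a_1,a_2,\mu,\nu,\rho,\tau)$. A stack $\beta_1\beta_2\dots$ is coded by $a=\sum_k2\beta_k3^{-k}$. We say that $a$ has *top bit* $\beta$ if $a\in I_\beta=[2\beta/3,(2\beta+1)/3]$. Consider the following twelve instructions, where $i\in\{1,2\}$ and $\beta\in\{0,1\}$.

- NEXT: replace $\mu$ by $\mu-1$.
- PUSH$(i,\beta)$: if $\mu=0$, replace $a_i$ by $(a_i+2\beta)/3$.
- POP$(i)$: if $\mu=0$, replace $a_i$ by $3a_i-2\beta'$, where $\beta'$ is its top bit.
- COUNT$(i,\beta)$: if $\mu=0$ and $a_i$ has top bit $\beta$, replace $\nu$ by $\nu+1$.
- END: replace $(\mu,\nu)$ by $(\nu,0)$.

To each state we assign a word, in which powers denote repetition.

- A halting state has the word NEXT.
- A state which pops stack $i$, with successors $j_0,j_1$, has the word NEXT COUNT$(i,0)^{j_0}$ COUNT$(i,1)^{j_1}$ POP$(i)$.
- A state which pushes $\beta$ on stack $i$, with successor $j$, has the word NEXT COUNT$(i,0)^{j}$ COUNT$(i,1)^{j}$ PUSH$(i,\beta)$.

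Concatenate the words of the states $1,\dots,N$ and append END. Numbering the instructions from $0$ to $11$, we obtain a word $d_1\dots d_S$. Put $\rho_0=\sum_k2d_k24^{-k}$.

If $\rho\in[2d/24,(2d+1)/24]$, the mapping $F$ executes instruction number $d$. If this instruction is END, it also sets $(\rho,\tau)=(\rho_0,0)$. Otherwise it replaces $(\rho,\tau)$ by $(24\rho-2d,\tau+1)$. The domain of $F$ is defined by requiring that $\rho$ lie in one of these twelve intervals and that
$$a_1,a_2\in I_0\cup I_1,\quad \mu\in[-N,-1]\cup\{0\}\cup[1,N],\quad \nu\in[0,N],\quad\tau\in[0,S],$$
with $\nu\ge1$ when the instruction is END. This gives $12\cdot4\cdot3=144$ disjoint boxes, and $F$ is affine on each of them.

Suppose that a pass through the word starts with $\rho=\rho_0$, $\nu=\tau=0$ and $\mu=j$, where $j$ is a state. Then $\mu$ vanishes only within the word of $j$. The pass performs the stack operation of $j$ and reaches END with $\nu$ equal to the next state, or with $\nu=0$ if $j$ halts. Thus an infinite run gives an infinite orbit.

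Conversely, consider any infinite orbit. Since $\tau$ is bounded, END is executed infinitely often. After the first END the orbit consists of complete passes. Each pass ends with $\nu\ge1$, so it must have started with $\mu$ equal to a non-halting state. Associate a binary sequence to each $a\in[0,1]$ by repeatedly reading and popping the top bit, and completing with zeros if a point of $]1/3,2/3[$ is reached. This decoding commutes with the pushes and pops along the orbit. Hence the passes form an infinite run of the program. $\square$

**DEFINITION 3.** *A network of size $m$ is a pair $(W,b)$ consisting of a rational $m\times m$ matrix and a rational vector. It is immortal if there is a sequence $v(k)\in[0,1]^m$ such that*
$$v(k+1)=(Wv(k)+b)_+\quad\text{and}\quad v_1(k)=0\qquad\text{for all }k\ge0.\tag{3}$$

**PROPOSITION 7.** *From a Turing machine one can compute a network of size $m=2743$, which is immortal if and only if the machine is immortal.*

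*Proof.* Take the box system of Proposition 6. After an affine change of each coordinate, we may assume that $B_j=\prod_i[l_{ji},u_{ji}]\subset[1/2,1]^6$. We measure distances in $\|\cdot\|_1$. Choose an integer $\Lambda$ such that, for $j\ne j'$, the number $\Lambda\operatorname{dist}(B_j,B_{j'})$ exceeds $2$ and exceeds all coordinates of all the affine pieces on $[0,1]^6$.

The variables of the network are the scalars $e=v_1$, $\alpha_{ji}$, $\beta_{ji}$, $\chi_j$ and the vectors $y,g_j\in R^6$. Their number is $7+19\cdot144=2743$. Write $x=\sum_jg_j$ and $\delta_j=\sum_i(\alpha_{ji}+\beta_{ji})$. With primes denoting the next values, the network is
$$y'=x_+,\qquad \alpha_{ji}'=(l_{ji}-x_i)_+,\qquad \beta_{ji}'=(x_i-u_{ji})_+,$$
$$g_j'=(F_j(y)-\Lambda\delta_j\mathbf 1)_+,\qquad \chi_j'=(1-\Lambda\delta_j)_+,\qquad e'=\Big(1-\sum_j\chi_j\Big)_+ .$$

Let $v(k)$ satisfy (3). Then $y(k+1)=x(k)$ and $\delta_j(k+1)=\operatorname{dist}(x(k),B_j)$. At most one $\chi_j(k+2)$ is positive, and $e(k+3)=0$ forces one of them to equal $1$. So $x(k)$ lies in a box, and the choice of $\Lambda$ gives $x(k+2)=F(x(k))_+$. The point $x(k+2)$ also lies in a box, so its coordinates are positive. Therefore $x(k+2)=F(x(k))$, and the box system is immortal.

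Conversely, let $\xi$ have an infinite orbit. Start with $y=g_1=\xi$ and $\chi_1=1$, with $\alpha_{ji},\beta_{ji}$ computed from $\xi$, and with all other variables zero. By induction, $x(k)$ and $y(k)$ belong to the orbit of $\xi$, $\delta_j(k)=\operatorname{dist}(y(k),B_j)$ and $\sum_j\chi_j(k)=1$. All variables remain in $[0,1]$, and (3) holds. $\square$

## 5. PROJECTED DYNAMICAL SYSTEMS WITH TRAJECTORIES IN A POLYTOPE

In this section we simulate a network exactly by an affine projected system. A number will be represented by the delay with which a coordinate reaches zero.

Put $Q=32\pi$, so that $100<Q<101$. The $k$-th *cycle* and the $k$-th *window* are
$$C_k=2kQ+[-1,\,4Q-1],\qquad J_k=2kQ+[40,75].$$
The system has two *stages* $\sigma=0,1$. The cycles of stage $\sigma$ are those with $k\equiv\sigma \pmod 2$, and they tile the time axis.

**(I). The clock.**

For $r\ge0$ and a positive integer $\kappa$, define
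$$p^r(t)=\kappa\max_{t-4Q\le s\le t}\int_s^t\Big(r\cos\frac u{64}-1\Big)du,\qquad \vartheta(r)=\int_0^{4Q}p^r .$$
The function $p^r$ is non-negative, $4Q$-periodic and continuous in $(r,t)$. It vanishes identically if $r\le1$, while $p^r(0)>0$ if $r>1$. It is non-decreasing in $r$, because the cosine has a positive integral over any interval which gives a positive value above.

If $\operatorname{dist}(t,4Q\mathbb Z)\ge1$, the means of the cosine over the intervals $[s,t]$ in this formula are bounded by a constant smaller than $1$, by compactness. So there is $r_0\in\,]1,2[$ such that $p^{r_0}$ is supported in $[-1,1]+4Q\mathbb Z$. Fix $\kappa$ once and for all so that $\vartheta(r_0)\ge2$. Then $\vartheta(r)=1$ for some $r<r_0$, and
$$\vartheta(r)<2\ \Longrightarrow\ \operatorname{supp}p^r\subset[-1,1]+4Q\mathbb Z.\tag{4}$$

The *clock* is the following system of $15$ equations, where $j=0,1,2,3$, $i=0,1,2$ and $\sigma=0,1$:
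$$\dot o_1\doteq-\frac{o_2-3}{64},\qquad \dot o_2\doteq\frac{o_1-3}{64},\qquad \dot p_j\doteq\kappa(\ell_j-1),$$
$$\dot h^\sigma_i\doteq-1+250\,p_{2\sigma}+i\,p_{2\sigma+1},$$
$$\dot\xi_1\doteq p_0-\frac1{400},\qquad\dot\xi_2\doteq\frac1{404}-p_0,\qquad\dot\xi_3\doteq\eta^0-p_0 .$$
Here $\ell_0=-\ell_2=o_1-3$, $\ell_1=-\ell_3=o_2-3$ and $\eta^\sigma=h_0^\sigma-2h_1^\sigma+h_2^\sigma$.

**DEFINITION 4.** *A trajectory of the clock is regular on a half-line if, on that half-line,*

1. *$p_j(t)=p^r(t-jQ)$ for all $j$, where $\vartheta(r)=1$;*
2. *on each cycle $C_k$ of stage $\sigma$, the function $\eta^\sigma$ is non-negative, vanishes outside $J_{k+1}$ and has integral $1$.*

**PROPOSITION 8.** *Every bounded trajectory of the clock with $o_1,o_2,\xi_3\ge1$ is, after a translation of time, regular for large $t$. Such a trajectory exists.*

*Proof.* The projection does not act on $o_1,o_2$. After a translation of time we therefore have $\ell_j=r\cos((t-jQ)/64)$ for some $r\ge0$. The input of $p_j$ is periodic with negative mean. By (1) and (F), $p_j(t)=p^r(t-jQ)$ for large $t$.

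Write $\vartheta=\vartheta(r)$. Since $\xi_1,\xi_2$ are bounded, their inputs have non-positive means. Hence
$$0.99<\frac{4Q}{404}\le\vartheta\le\frac{4Q}{400}<1.01,$$
and (4) applies.

The inputs of the $h_i^\sigma$ have negative means. By (F) it suffices to study the solutions which vanish at the beginning of a cycle, and we translate that cycle to $C_0$. The three functions $h_i$ coincide on $[-1,1]$. By (1), their common value at $t=1$ is some $H\in[250\vartheta-2,250\vartheta]$. They are positive on $[1,Q+1]$, so they depend affinely on $i$ there. On the rest of the cycle,
$$h_i(t)=(H+1+i\vartheta-t)_+ .$$
In particular they vanish at the end of the cycle. Their second difference $\eta$ is non-negative, is supported in $[H+1,H+1+2\vartheta]$ and has integral $\vartheta^2$.

The projection does not act on $\xi_3$, so $\xi_3$ changes by $\vartheta^2-\vartheta$ in each period. Its boundedness gives $\vartheta=1$. The support of $\eta$ then lies in $[249,253]\subset J_1$, which proves regularity.

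For existence, choose $r<r_0$ with $\vartheta(r)=1$ and take the periodic functions $o_1,o_2,p_j,h_i^\sigma$ just described. Start with $\xi_1=\xi_2=0$ and $\xi_3=3$ at $t=-1$. The inputs of $\xi_1,\xi_2$ have negative means, so these variables are bounded, and $\xi_3$ remains in $[2,3]$. $\square$

**(II). The cells.**

A *cell* of stage $\sigma$ with *signal* $u$ is a pair of variables satisfying
$$\dot\zeta\doteq-1+100\,p_{2\sigma}+150\,p_{2\sigma+1}+u,$$
$$\dot{\tilde\zeta}\doteq-1+100\,p_{2\sigma}+150\,p_{2\sigma+1}+p_{2\sigma+2}+u,$$
where $p_4=p_0$. Each stage also has one *blank cell* $(\zeta_0,\tilde\zeta_0)$, in whose equations the terms $100\,p_{2\sigma}$ and $u$ are omitted. The *output* of a cell is the linear function
$$\omega=(\tilde\zeta-\zeta)-(\tilde\zeta_0-\zeta_0).$$

For $v\ge0$ put $\psi_v(s)=\psi(s-v)-\psi(s)$, where $\psi(s)=\min\{1,(1-s)_+\}$. The function $\psi_v$ is non-negative and non-decreasing in $v$, and
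$$\operatorname{supp}\psi_v\subset[0,v+1],\qquad\int\psi_v=v,\qquad\max\psi_v=\min\{v,1\}.\tag{5}$$

**PROPOSITION 9.** *For a regular clock there are constants $\gamma\in[-3,2]$ and $t_*\in 2Q+[48,51]$ with the following property. Let $C_k$ be a cycle of the stage considered. Suppose that a cell and the blank cell vanish at the beginning of $C_k$, and that*
$$u=0\ \text{ on }C_k\setminus J_k,\qquad\int_{J_k}|u|\le20.\tag{6}$$
*Then both cells vanish at the end of $C_k$, and on $C_k$ we have*
$$\omega(t)=\psi_v(t-2kQ-t_*),\qquad\text{where } v=\Big(\gamma+\int_{J_k}u\Big)_+ .\tag{7}$$
*In particular, $\omega$ vanishes on $C_k\setminus J_{k+1}$.*

*Proof.* We may take $k=0$. Put $U=\int_{J_0}u$ and
$$\alpha=\max_{|s|\le1}\int_s^1(100p^r-1)\in[98,100],\qquad\beta=\max_{|s|\le1}\int_s^1(150p^r-1)\in[148,150].$$
By (1), $\zeta(1)=\alpha$. On $[1,75]$ we have $\zeta\ge98-74-20>0$, and on $[75,Q-1]$ the input equals $-1$. Thus $\zeta(Q-1)=(\alpha+2-Q+U)_+$. Applying (1) on $[Q-1,Q+1]$, we get
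$$\zeta(Q+1)=\max\{\zeta(Q-1)+148,\ \beta\}=\beta+(\gamma+U)_+,$$
where $\gamma=\alpha+150-Q-\beta\in[-3,2]$.

Set $t_*=Q+1+\beta$, which lies in $2Q+[48,51]$. On the rest of the cycle, $\zeta(t)=(t_*+v-t)_+$. The variable $\tilde\zeta$ equals $\zeta$ up to time $2Q-1$. On $[2Q-1,2Q+1]$ both are positive, and $\tilde\zeta-\zeta=\int_{2Q-1}^tp_2$. Afterwards $\tilde\zeta(t)=(t_*+v+1-t)_+$, so that $\tilde\zeta-\zeta=\psi(t-t_*-v)$.

For the blank cell we have $\zeta_0(Q+1)=\beta$, and the same description of $\tilde\zeta_0-\zeta_0$ holds with $v=0$. Subtraction gives (7). Finally $v\le22$, so $t_*+v+1\le2Q+74$, and the remaining assertions follow. $\square$

When (7) holds, we say that the cell *stores* $v$ in the cycle $C_k$.

**(III). The complete system.**

**THEOREM 10.** *From a network of size $m$ one can compute a rational affine system $\dot x\doteq Ax+a$ on $R^d_+$ and a rational polytope $P=\{x\ge0\mid Gx\le g\}$, with $g\in R^l$, such that:*

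1. *$d$ and $l$ depend only on $m$, and the first inequality of $Gx\le g$ has the form $\sum_ix_i\le R_0$;*
2. *some trajectory remains in $P$ for all $t\ge0$ if and only if the network is immortal;*
3. *$P$ contains no stationary point.*

*Proof.* Choose a rational $\varepsilon\in\,]0,1[$ with $\varepsilon(\sum_j|W_{ij}|+|b_i|)\le1$ for all $i$. The system consists of the clock and, for each stage $\sigma$, the following cells:

- the blank cell;
- a *reference cell*, with signal $5\eta^{1-\sigma}$ and output $\omega^\sigma_*$;
- $m$ *data cells*, with outputs $\omega_i^\sigma$ and signals
$$u_i^\sigma=\sum_jW_{ij}\,\omega_j^{1-\sigma}+(\varepsilon b_i+5)\,\eta^{1-\sigma}-\omega_*^{1-\sigma}.\tag{8}$$

The reference cells serve to cancel the constant $\gamma$. All inputs are rational affine functions of the variables. The polytope is defined by $\sum_ix_i\le R_0$, with $R_0$ specified below, together with
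$$o_1,o_2,\xi_3\ge1,\qquad0\le\omega_i^\sigma\le\omega_*^\sigma,\qquad\omega_i^\sigma\le\varepsilon,\qquad\omega_1^\sigma\le0.\tag{9}$$
Thus $d=4m+23$ and $l=6m+6$.

Suppose that a trajectory remains in $P$. By Proposition 8 its clock is eventually regular, so the trajectory is not constant. This proves 3.

If a signal satisfies (6), the inputs of the cell have integral at most $-4Q+271<-100$ over the cycle. The same bound holds for the blank cells. By (F) and Proposition 9, in all late cycles the reference cells therefore store $5+\gamma\in[2,7]$.

By (5), in each late cycle $C_k$ the function $\omega_*^\sigma$ is supported in a subinterval of $J_{k+1}$ of length at most $8$. The inequalities (9) force every $\omega_j^\sigma$ to be supported in that subinterval and to have integral at most $8\varepsilon$. Hence the signals (8) vanish outside the required windows, and over each window
$$\int|u_i^\sigma|\le8\varepsilon\sum_j|W_{ij}|+\varepsilon|b_i|+5+7\le20 .$$
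So (F) and Proposition 9 apply to the data cells as well.

Let $\varepsilon v(k)$ be the vector which the data cells store in a late cycle $C_k$. By (5), (7) and (8),
$$\varepsilon v_i(k+1)=\big(\gamma+\varepsilon(Wv(k))_i+\varepsilon b_i+5-(5+\gamma)\big)_+=\varepsilon\big((Wv(k))_i+b_i\big)_+ .$$
Since $\varepsilon<1$, (5) and (9) give $v(k)\in[0,1]^m$ and $v_1(k)=0$. Thus the network is immortal.

Conversely, let $v(k)$ satisfy (3). Use the bounded regular trajectory of the clock constructed in Proposition 8, which does not depend on the network. For every $k\ge1$, solve the equations of the cells of stage $k \bmod 2$ on $C_k$, with zero initial values. In doing so, substitute in (8) the outputs (7) which correspond to storing $\varepsilon v(k-1)$ and $5+\gamma$ in $C_{k-1}$.

These signals satisfy (6). By Proposition 9, the data cells store $\varepsilon v(k)$ in $C_k$ and the reference cell stores $5+\gamma$. For $t\ge4Q-1$ the substituted functions are therefore the actual outputs, and we have a trajectory of the coupled system. It satisfies (9), by (5) and the monotonicity of $\psi_v$ in $v$.

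Every coordinate of this trajectory is bounded by an integer $R_1$ which does not depend on the network. We take $R_0=dR_1$, and then the trajectory remains in $P$. $\square$

## 6. UNDECIDABILITY OF STABILITY

We now add variables which detect a violation of the constraints, amplify it, and drive the system to the origin.

Let $A,a,G,g$ be given by Theorem 10. Let $L$ be an integer greater than $d+l+1$ plus the sum of the absolute values of all their entries. For $\theta\in\{0,1\}$ put
$$K=L+1,\qquad N=K+3,\qquad\delta=\frac{\theta}{3L}.$$
The variables are $Y=(x,c,y,z,w)$, where $x\in R^d_+$, $y\in R^l_+$ and $c,z,w\in R_+$. Write $s=\|x\|_1+c+\|y\|_1$, which is a linear function on the cone. Consider the system

$$\begin{aligned}
\dot x&\doteq Ax+ca-\big(z+w+\theta(1-c)\big)\mathbf 1,\\
\dot c&\doteq-\big(z+w+\theta(1-c)\big),\\
\dot y&\doteq Gx-cg-\big(z+w+\delta(1-c)\big)\mathbf 1,\\
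\dot z&\doteq Kz-w+\|y\|_1-\delta(1-c),\\
\dot w&\doteq N^2z-(N+3)w-(N^2+1)s-N\delta .
\end{aligned}\tag{10}$$

For $\theta=0$ the inputs are linear. For $\theta=1$ each input has a negative constant term. In both cases, if $\bar x(t)$ is a trajectory of $\dot x\doteq Ax+a$ which remains in $P$, then $(\bar x(t),1,0,0,0)$ is a trajectory of (10).

**PROPOSITION 11.** [Alternative] *Every trajectory of (10) has one of the following properties:*

1. *$Y(t)=O(te^{-3t})$ as $t\to\infty$;*
2. *for large $t$, $Y(t)=c\,(\bar x(t),1,0,0,0)$, where $c>0$ is constant and $\bar x$ is a trajectory of $\dot x\doteq Ax+a$ which remains in $P$.*

*Proof.* Only positive coordinates contribute to $\dot s$, and there is at least one such coordinate when $s>0$. Since $\delta\le\theta\le1$, the choice of $L$ gives
$$\dot s\le Ls-z-w-\delta\qquad\text{where }s>0.\tag{11}$$
In particular $\dot s\le Ls$ almost everywhere.

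*Case A: $s$ vanishes at some time.* Then it remains zero. Put $\varphi=Nz-w-\delta$. The last two equations become
$$\dot z\doteq\varphi-3z,\qquad\dot w\doteq N\varphi-3w .$$
Where $\varphi>0$ the projection does not act, and $\dot\varphi=-3(\varphi+\delta)$. Thus $\varphi_+=O(e^{-3t})$. The inequalities $\dot z\le\varphi_+-3z$ and $\dot w\le N\varphi_+-3w$ now give property 1.

*Case B: $s>0$ at all times.* From (11) and $\dot z\ge Kz-w-\delta$ we obtain
$$\frac{d}{dt}(z-s)\ge K(z-s).$$
If $z>s$ at some time, then $z$ grows at least like $e^{Kt}$. Since $\frac d{dt}(e^{-Lt}s)\le-e^{-Lt}z$, the function $s$ would then reach zero. Therefore
$$z(t)\le s(t)\le s(0)e^{Lt}\qquad\text{for all }t.\tag{12}$$
It follows that the input of $w$ is at most $-3w-s$.

Suppose that $w$ never vanishes. Then $\frac{d}{dt}(e^{3t}w)\le-e^{3t}s$, so $w=O(e^{-3t})$ and $\int_0^\infty e^{3t}s\,dt<\infty$. The inequality $\dot s\le Ls$ gives $s(t)\le e^L\int_{t-1}^ts=O(e^{-3t})$. Together with (12), this proves property 1.

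Otherwise $w=0$ on some half-line $[t_1,\infty[$, and there
$$\dot z\ge Kz+\|y\|_1-\delta(1-c).\tag{13}$$
We claim that $\delta(1-c)\le0$ on this half-line.

If the claim fails, then $\theta=1$ and $c<1$ at some time. By the second equation of (10), $c$ reaches zero in finite time and stays there. By (12) and (13) we also have $z\le\delta/K\le\delta$ on $[t_1,\infty[$, since a positive value of $z-\delta/K$ would grow at least like $e^{Kt}$.

Once $c=0$, we have $\frac d{dt}\|x\|_1\le L\|x\|_1-1$ where $x\ne0$. If $\|x\|_1$ were ever smaller than $1/L$, then $x$, and after it $y$, would vanish in finite time, contrary to $s>0$. Hence $\|x\|_1\ge1/L$ for large $t$. The first row of $G$ consists of ones, so $\dot y_1\ge1/L-2\delta=\delta>0$. Thus $y_1\to\infty$, and (13) contradicts $z\le\delta$. This proves the claim.

Now (13) gives $\dot z\ge Kz$, and (12) forces $z=0$ on $[t_1,\infty[$. By (13) again, $y=0$ and $\delta(1-c)=0$ there, so also $\theta(1-c)=0$. Consequently $c$ is constant and $\dot x\doteq Ax+ca$. Since $y$ remains zero, its input is non-positive, that is, $Gx\le cg$. If $c$ were zero, the first of these inequalities would give $x=0$ and hence $s=0$. So $c>0$, and $\bar x=x/c$ gives property 2. $\square$

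We can now prove the main results.

**THEOREM 12.** *There are an integer $n$ and an algorithm which associates to every Turing machine an integer $n\times n$ matrix $M$ with the following properties.*

1. *If the machine is mortal, there is a constant $C$ such that every trajectory of $PDS(M,0)$ satisfies $\|x(t)\|\le Ce^{-t}\|x(0)\|$.*
2. *If the machine is immortal, some trajectory of $PDS(M,0)$ satisfies $\|x(t)\|\ge e^t$ for all $t\ge0$.*
3. *In both cases, $0$ is the only solution of $LCP(M,0)$. For every $q$, the mapping $Mx+q$ has no exceptional family of elements and $LCP(M,q)$ is solvable.*

*Proof.* Apply Proposition 7 and Theorem 10, and form the system (10) with $\theta=0$. It has the form $\dot Y\doteq BY$, where $B$ is a rational matrix whose order $n=d+l+3$ does not depend on the machine. Let $\nu\ge1$ be a common denominator of its entries, and put
$$M=-\nu(B+I).$$
The trajectories of $PDS(M,0)$ are the functions $e^{\nu t}Y(\nu t)$, where $Y$ is a trajectory of (10).

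If the machine is mortal, no trajectory remains in $P$. By Proposition 11, every trajectory of $PDS(M,0)$ is $O(te^{-2\nu t})$. Proposition 1 then gives 1.

If the machine is immortal, (10) has a trajectory with $c\equiv1$. This gives 2.

Finally, let $Y_0\ne0$ solve $LCP(M+\mu I,0)$ with $\mu\ge0$. Then $e^{\mu t}Y_0$ is a trajectory of $PDS(M,0)$ which does not tend to zero. The corresponding trajectory of (10) must have property 2 of Proposition 11. It stays on a ray, so $\bar x$ is constant. This contradicts assertion 3 of Theorem 10. Hence there is no such $Y_0$, and Corollary 3 gives 3. $\square$

**COROLLARY 13.** *Let $n$ be as in Theorem 12. Let $\mathcal S$ be any set of integer $n\times n$ matrices which contains every $M$ such that the origin is exponentially stable for $PDS(M,0)$, and contains no $M$ for which some trajectory grows exponentially. Then membership in $\mathcal S$ is undecidable.*

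*In particular, Lyapunov stability, asymptotic stability and exponential stability of the origin are undecidable in dimension $n$, and so is boundedness of all trajectories.*

*Proof.* The matrix of Theorem 12 belongs to $\mathcal S$ exactly when the machine is mortal, so Theorem 5 applies. By homogeneity, an unbounded trajectory excludes each of the listed properties. $\square$

The solution in Theorem 12 is degenerate, since both $x^*$ and $Mx^*+q$ vanish. For global attraction, the difficulty remains at a strictly complementary solution.

**THEOREM 14.** *For the same $n$, there is an algorithm which associates to every Turing machine an integer $n\times n$ matrix $M$ and an integer vector $q>0$ with the following properties.*

1. *The origin is the only solution of $LCP(M,q)$. It is a strict stationary point and a monotone attractor.*
2. *If the machine is mortal, every trajectory of $PDS(M,q)$ reaches the origin in finite time.*
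3. *If the machine is immortal, some bounded trajectory satisfies $\|x(t)\|\ge1$ for all $t\ge0$.*

*Consequently, global attraction of the origin is undecidable in dimension $n$, even among the problems with property 1.*

*Proof.* Form (10) with $\theta=1$ and multiply all inputs by a common denominator. This only rescales time, and gives a system $PDS(M,q)$ with integer data and $q>0$.

By Proposition 11 and assertion 3 of Theorem 10, the origin is the only stationary point. The other assertions of 1 follow from $q>0$.

If the machine is mortal, every trajectory tends to $0$, by Proposition 11. Near the origin all inputs are bounded above by a negative constant, so the origin is reached in finite time.

If the machine is immortal, the trajectory $(\bar x(t),1,0,0,0)$ gives 3. The last assertion follows from Theorem 5. $\square$

## 7. COMMENTS AND OPEN PROBLEMS

Theorem 12 limits the methods which search for Lyapunov functions of increasing degree. Call $V$ a *polynomial Lyapunov function* for $M$ if it is a homogeneous polynomial of positive degree such that $V(x)>0$ and $\langle\nabla V(x),\Pi_{R^n_+}(x,-Mx)\rangle\le0$ on $R^n_+\setminus\{0\}$. Such a function makes all trajectories bounded, and for a given degree its existence is decidable by Tarski's theorem [18]. By Corollary 13, for every computable function $D(M)$ there is therefore an exponentially stable integer $n\times n$ matrix $M$ which has no polynomial Lyapunov function of degree at most $D(M)$.

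We close with three questions.

1. Our construction gives $n=10m+32=27462$, and we have made no attempt to reduce this number. What is the least dimension in which stability is undecidable?
2. By (2), the origin is a monotone attractor of $PDS(M,0)$ exactly when $M$ is copositive. Is asymptotic stability decidable for copositive matrices? Theorem 4 settles the pseudo-monotone case.
3. Our theorems do not assert that $LCP(M,q)$ has a unique solution for every $q$. Is stability decidable for the matrices with this property, that is, for $P$-matrices?
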